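# $L_1$-Optimal Nonnegative Kernels for Heavy-Tailed Densities

Claude

*Autonomous unpublished manuscript*

We ask which nonnegative kernel minimizes mean $L_1$ distance when no condition is placed on the tails of the density. The density is assumed to have integrable derivatives up to second order. Kernels are bounded, do not vary with sample size, and are standardized to zero mean and identity covariance. We derive an asymptotic formula for $L_1$ distance under these conditions alone. We then show that one kernel is asymptotically best along every consistent sequence of windows if and only if a certain tail functional is regularly varying. When the index of variation is not zero, the best kernel is unique and depends only on the index and the dimension. These kernels form a family with the Bartlett–Epanechnikov kernel at one end and the Normal kernel as its limit at the other. For the $d$-variate Cauchy density, the large-sample efficiency of the Bartlett–Epanechnikov kernel tends to zero as $d$ increases, while that of the Normal kernel tends to 0.954.

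*Key words and phrases:* heavy tails, Kendall's identity, kernel estimator, $L_1$ distance, optimal kernel, regular variation.

## 1. Introduction

Choice of kernel is usually regarded as the settled part of density estimation. Among nonnegative kernels, the Bartlett–Epanechnikov kernel [1, 6, 9] asymptotically minimizes $L_2$ distance for smooth densities; see [15] for a recent version. Hall and Wand [12] obtained an exact asymptotic formula for $L_1$ distance, and deduced by a scaling argument that the same kernel is best in $L_1$, indeed in every $L_q$. They also noted that their formula has no meaning when $\int f^{1/2}=\infty$. In $d$ dimensions this excludes every Student density with at most $d$ degrees of freedom. Since one attraction of $L_1$ distance is that it is defined for all densities, it is natural to ask which kernel is best when the formula fails.

We answer that question for densities with integrable derivatives up to second order, and for bounded nonnegative kernels with standardized covariance. The results are these.

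(i) We find the asymptotic $L_1$ distance without any tail condition. The Hall–Wand formula holds whenever it is finite, and otherwise gives way to a Poisson formula. If $V(N)=\int\min\{f,(f/N)^{1/2}\}$ is regularly varying with index $-\gamma$, where $0<\gamma<\frac12$, then the role of $\int K^2$ passes to a new, explicit functional of the kernel (Section 2).

(ii) This functional has a unique minimizer $K_\gamma$. It converges to the Bartlett–Epanechnikov kernel as $\gamma\to\frac12$, and to the Normal kernel as $\gamma\to0$ (Section 3).

(iii) There is a kernel which is asymptotically best along all consistent window sequences if and only if $V$ is regularly varying. The Bartlett–Epanechnikov kernel has this property if and only if the index is $-\frac12$ or $0$ (Section 3).

(iv) For Student densities with a fixed number of degrees of freedom, the large-sample efficiency of the Bartlett–Epanechnikov kernel is of order $d^{-1/2}$ as $d\to\infty$. That of the Normal kernel has a positive limit (Section 4).

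Proofs are collected in Section 5. The closest earlier results are the exact formulae of Hall and Wand [12] and, in several dimensions, of Holmström and Klemelä [14]. Both require light tails. It is well known that heavy tails slow the rate of convergence; see Devroye and Györfi [7] and, for minimax rates, Goldenshluger and Lepski [11]. Rates do not distinguish between the kernels considered here, and we know of no published determination of the best one. In $L_2$ theory it is lack of smoothness that changes the best kernel (van Eeden [8]), and Cline [4] studies that effect through regular variation of the characteristic function.

We do not treat signed kernels, kernels which change with sample size, or data-driven choice of $\gamma$.

Our notation is as follows. Let $\mathscr F$ be the class of densities on $\mathbb R^d$, $d\ge1$, whose weak derivatives of first and second order are integrable. Let $\mathscr K$ be the class of bounded densities $K$ with $\int zK=0$ and $\int zz^TK=I$. Any other fixed covariance matrix may be handled by a linear transformation of the data. Given a random sample $X_1,\dots,X_n$ from $f$, put
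$$N\equiv nh^d,\qquad \hat f(x)\equiv N^{-1}\sum_{j=1}^nK\{(x-X_j)/h\},\qquad J_K(h)\equiv\int E|\hat f-f|.$$
A sequence of windows is *consistent* if $h\to0$ and $N\to\infty$. We write $\|K\|$ for the $L_2$ norm, $\phi$ for the $d$-variate standard Normal density, $Z$ for a univariate $N(0,1)$ variable, and $c_E$ for Euler's constant.

## 2. Asymptotic Formulae for $L_1$ Distance

Near a point $x$ the data, magnified by $h^{-1}$, resemble a Poisson process of intensity $Nf(x)$. Where this intensity is large, $\hat f(x)$ is nearly Normal and its fluctuations depend on $K$ only through $\|K\|$. That is the source of the classical scaling argument. With heavy tails, however, much of the error may come from places where $Nf(x)$ is of order one, and there the whole shape of $K$ matters.

Let $\Pi_t$ be a Poisson process of intensity $t$ on $\mathbb R^d$, and define
$$Y_t\equiv\sum_{z\in\Pi_t}K(z)-t,\qquad g_K(t)\equiv t^{-1}E|Y_t|,$$
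$$V_K(N)\equiv\int f\,g_K(Nf),\qquad V(N)\equiv\int\min\{f,(f/N)^{1/2}\}.$$
The function $V$ decreases to zero, and $N^{1/2}V(N)$ increases to $\int f^{1/2}$.

**THEOREM 2.1.** *Let $f\in\mathscr F$ and $K\in\mathscr K$, and let the windows be consistent. If $\int f^{1/2}<\infty$ then*
$$J_K(h)\sim\int E\left|\tfrac12h^2\nabla^2f(x)+N^{-1/2}\|K\|f(x)^{1/2}Z\right|dx.\tag{2.1}$$
*If $\int f^{1/2}=\infty$ then*
$$J_K(h)\sim\tfrac12h^2\int|\nabla^2f|+V_K(N).\tag{2.2}$$

Formula (2.1) is that of [12], now free of moment conditions and of compact support for $K$.

Suppose next that $V$ is regularly varying with index $-\gamma$; that is, $V(sN)/V(N)\to s^{-\gamma}$ for each $s>0$. Necessarily $0\le\gamma\le\frac12$, and $\gamma=\frac12$ whenever $\int f^{1/2}<\infty$. Define
$$\psi_K(\theta)\equiv\int\{e^{-\theta K(z)}-1+\theta K(z)\}\,dz,$$
$$\kappa_\gamma(K)\equiv\left\{\gamma\int_0^\infty\psi_K(\theta)^{1-\gamma}\theta^{-2}\,d\theta\right\}^{1/\gamma}\quad(0<\gamma<\tfrac12),\qquad\kappa_{1/2}(K)\equiv\int K^2.$$

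**THEOREM 2.2.** *Let $f\in\mathscr F$, and let $V$ be regularly varying with index $-\gamma$. For each $K\in\mathscr K$, as $N\to\infty$,*
$$\frac{V_K(N)}{V(N)}\to\begin{cases}2&\text{if }\gamma=0,\\[2pt] 2(1-2\gamma)\,\kappa_\gamma(K)^\gamma/\Gamma(2-\gamma)&\text{if }0<\gamma<\frac12,\\[2pt] (2/\pi)^{1/2}\kappa_{1/2}(K)^{1/2}&\text{if }\gamma=\frac12.\end{cases}\tag{2.3}$$
*If $\gamma>0$ then for all $K,L\in\mathscr K$, as $n\to\infty$,*
$$\inf_hJ_K(h)\Big/\inf_hJ_L(h)\to\{\kappa_\gamma(K)/\kappa_\gamma(L)\}^{2\gamma/(2+d\gamma)}.\tag{2.4}$$

For $\gamma>0$, therefore, kernel and sample size affect asymptotic $L_1$ distance only through $n/\kappa_\gamma(K)$.

**EXAMPLE 2.1: Power tails.** Let $f\in\mathscr F$ satisfy $f(x)\sim c|x|^{-d-\nu}$ as $|x|\to\infty$, as does Student's density with $\nu$ degrees of freedom. If $\nu\ge d$ then $\gamma=\frac12$. If $0<\nu<d$ then $\gamma=\nu/(d+\nu)$, and integration in polar coordinates gives
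$$V_K(N)\sim DN^{-\gamma},\qquad D\equiv2\sigma_d\,c^{1-\gamma}\kappa_\gamma(K)^\gamma/\{\nu\,\Gamma(2-\gamma)\},$$
where $\sigma_d$ is the surface content of the unit sphere. The asymptotically optimal window is
$$h^*=\left(d\gamma D\Big/\int|\nabla^2f|\right)^{1/(2+d\gamma)}n^{-\gamma/(2+d\gamma)}.$$
For the bivariate Cauchy density, $h^*$ is of size $n^{-1/8}$ and gives $L_1$ distance of size $n^{-1/4}$. The $L_2$-optimal window is of size $n^{-1/6}$ and gives only $n^{-2/9}$.

**EXAMPLE 2.2: The univariate Cauchy density.** Here $V(N)\sim(\pi N)^{-1/2}\log N$, so that $\gamma=\frac12$ although (2.1) is infinite. Since $\int|f''|=3^{3/2}/(2\pi)$, formula (2.2) yields
$$h^*=\{(32/675)\,\|K\|^2\,n^{-1}(\log n)^2\}^{1/5}.$$

## 3. Minimization of $L_1$ Distance over Kernels

We first describe the minimizers of $\kappa_\gamma$. When $\gamma=\frac12$ the minimizer is the Bartlett–Epanechnikov kernel, proportional to $\{1-|z|^2/(d+4)\}_+$.

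**THEOREM 3.1.** *For each $\gamma\in(0,\frac12]$, $\kappa_\gamma$ has a unique minimizer $K_\gamma$ in $\mathscr K$. If $\gamma<\frac12$ then, for constants $a,R>0$,*
$$G\{K_\gamma(z)\}=a(1-|z|^2/R^2)_+,\qquad G(k)\equiv\int_0^\infty\psi_{K_\gamma}(\theta)^{-\gamma}(1-e^{-\theta k})\,\theta^{-1}d\theta,\tag{3.1}$$
*and $K_\gamma(z)$ is asymptotic to a positive multiple of $(R-|z|)^{1/\gamma}$ as $|z|\uparrow R$. Furthermore,*
$$\int|K_\gamma-K_{1/2}|\to0\ \text{ as }\gamma\uparrow\tfrac12,\qquad\int|K_\gamma-\phi|\to0\ \text{ as }\gamma\downarrow0,$$
*and for each fixed $K\in\mathscr K$,*
$$\kappa_\gamma(K)\to\exp\left(c_E-1+\int K\log K\right)\quad\text{as }\gamma\downarrow0.\tag{3.2}$$

Thus the kernels $K_\gamma$ are all different, and heavier tails call for higher order of contact at the edge of the support. Since $\phi$ uniquely maximizes entropy in $\mathscr K$, (3.2) shows that the Normal kernel beats any other given kernel once $\gamma>0$ is small enough.

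Could some kernel be best for a density whose tail is not regularly varying? All members of $\mathscr K$ have the same asymptotic bias at a given window, so we compare them at common windows. Call $K^*\in\mathscr K$ *optimal for $f$* if
$$\limsup_{n\to\infty}J_{K^*}(h)/J_K(h)\le1$$
for every $K\in\mathscr K$ and every consistent sequence of windows. The Bartlett–Epanechnikov kernel has this property in the classical theory.

**THEOREM 3.2.** *Let $f\in\mathscr F$. An optimal kernel exists if and only if $V$ is regularly varying. If the index is $-\gamma<0$ then $K_\gamma$ is the only optimal kernel. If the index is zero then every kernel in $\mathscr K$ is optimal.*

When $\gamma>0$, (2.4) shows that $K_\gamma$ also remains strictly best if each kernel is allowed its own best window. The "only if" part of the theorem is proved just for comparison at common windows.

**EXAMPLE 3.1: A density with no optimal kernel.** Let $d=1$, and let $f(x)$ be proportional to $(1+x^2)^{-3/4}\{2+\sin\log(1+x^2)\}$. Then $V(N)$ is of size $N^{-1/3}$. Were $V$ regularly varying, the measure of $\{f>1/N\}$ would be too, by the proof of Theorem 2.2. That is impossible, since $f$ is decreasing on $(0,\infty)$ and not regularly varying.

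## 4. Efficiency of Standard Kernels

For $\gamma>0$, define the efficiency of $K$ by $\operatorname{eff}(K)\equiv\kappa_\gamma(K_\gamma)/\kappa_\gamma(K)$. It is the limiting ratio of the sample sizes at which $K_\gamma$ and $K$ achieve the same $L_1$ distance. Table 4.1 compares the two most popular kernels at the ends of the range of $\gamma$. The second row comes from (3.2).

**TABLE 4.1.** Values of $\operatorname{eff}(\phi)/\operatorname{eff}(K_{1/2})$.

| | $d=1$ | $d=2$ | $d=4$ | $d=10$ |
|---|---|---|---|---|
| $\gamma=\frac12$ | 0.951 | 0.889 | 0.750 | 0.392 |
| $\gamma\downarrow0$ | 1.047 | 1.099 | 1.204 | 1.491 |

The differences are small in one dimension, but grow with $d$. We have no closed form for $K_\gamma$, so we also consider the explicit kernel $B_\gamma\in\mathscr K$ proportional to
$$\{1-|z|^2/(d+2+2/\gamma)\}_+^{1/\gamma}.$$

**THEOREM 4.1.** *Fix $\nu>0$ and take $\gamma=\nu/(d+\nu)$, as for Student's density with $\nu<d$ degrees of freedom. As $d\to\infty$,*
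$$\operatorname{eff}(K_{1/2})\sim e^{1+c_E}\left(\frac{2+\nu}{2\pi d}\right)^{1/2},\qquad\operatorname{eff}(\phi)\to\left(1+\frac\nu2\right)^{1/2}e^{-\nu/4},\qquad\operatorname{eff}(B_\gamma)\to1.$$

The limit for the Normal kernel equals 0.954, 0.858 and 0.747 when $\nu=1,2$ and $3$. With light tails the position is reversed: the efficiency of $\phi$ is then $\Gamma(2+d/2)\{4/(d+4)\}^{1+d/2}$, which is exponentially small.

In Theorem 4.1 the limit in $n$ is taken before that in $d$, and the comparison is of sample sizes. Ratios of $L_1$ distances are much closer to one, because of the exponent in (2.4).

## 5. Proofs

The letter $C$ stands for a positive constant which may change from line to line. Put
$$v(t)\equiv\min(1,t^{-1/2}),\qquad w(t)\equiv tv(t),$$
so that $V(N)=\int fv(Nf)=N^{-1}\int w(Nf)$. Let $\mathscr P\supset\mathscr K$ be the class of all densities with $\int|z|^2K\le d$, and put $\eta_K(\theta)\equiv\psi_K(\theta)/\theta$. Elementary properties of $e^{-x}-1+x$ show that, for $K\in\mathscr P$,
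$$\eta_K\text{ increases from }0\text{ to }1,\qquad\theta^{-2}\psi_K(\theta)\text{ decreases from }\tfrac12\|K\|^2,\qquad\eta_K(\theta)\ge e^{-1}\!\int_{K>1/\theta}\!K.\tag{5.1}$$

**LEMMA 5.1.** *For $K\in\mathscr K$, the function $g_K$ is positive and continuous, $g_K(0+)=2$, and $t^{1/2}g_K(t)\to(2/\pi)^{1/2}\|K\|$ as $t\to\infty$. In particular, $g_K/v$ is bounded away from zero and infinity. Also $g_K(t)$ is convex in $K$, and*
$$\int_0^\infty e^{-qt}g_K(t)\,dt=2/\psi_K^{-1}(q),\qquad q>0.\tag{5.2}$$

*Proof of Lemma 5.1.* We may realize $Y_t$ as a Lévy process with zero mean and variance $t\|K\|^2$. This gives positivity, continuity and, by the central limit theorem, the limit at infinity. Convexity holds because $Y_t$ is linear in $K$.

Put $S_t\equiv Y_t+t$, so that $g_K(t)=2E(1-S_t/t)_+$. As $t\to0$,
$$E\exp(-S_t/t)=\exp\left\{-\int t(1-e^{-K/t})\right\}\to1.$$
Hence $S_t/t\to0$ in probability, and $g_K(0+)=2$.

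The process $-Y_t$ has no positive jumps, and $Ee^{-\theta Y_t}=e^{t\psi_K(\theta)}$. Let $\tau_x$ be its first passage time above $x>0$. By [3, Theorem VII.1 and Corollary VII.3],
$$Ee^{-q\tau_x}=\exp\{-x\psi_K^{-1}(q)\},\qquad t\,P(\tau_x\in dt)\,dx=x\,P(-Y_t\in dx)\,dt,$$
the second relation being Kendall's identity. Multiply it by $2t^{-1}e^{-qt}$ and integrate over $x,t>0$. Since $E|Y_t|=2E(-Y_t)_+$, we obtain (5.2).

***Proof of Theorem 2.1.*** (i) *Bias.* Put $r(x,y)\equiv f(x+y)-f(x)-y^T\nabla f(x)$. Taylor's formula with integral remainder, and continuity of translation in $L_1$, show that $\int|r(x,y)|\,dx\le C|y|^2$ and that $h^{-2}r(\cdot,hz)\to\frac12z^T(D^2f)z$ in $L_1$ for each $z$. By dominated convergence,
$$E\hat f-f=\tfrac12h^2\nabla^2f+o(h^2)\quad\text{in }L_1.$$

(ii) *Poisson approximation.* We use Poissonization, as in [2]. Replace the number of observations by an independent Poisson variable $n'$ with mean $n$, keeping the divisor $N$. This leaves $E\hat f$ unchanged, and alters $J_K(h)$ by at most $E|n'-n|/n\le n^{-1/2}=o\{V(N)\}$.

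Now $N\{\hat f(x)-E\hat f(x)\}$ is the centred sum of $K$ over a Poisson process with intensity $\lambda(z)=Nf(x-hz)$. Couple that process with $\Pi_t$, where $t=Nf(x)$, by letting the two share a process of intensity $\min(\lambda,t)$. The difference $\Delta$ of the centred sums satisfies $E|\Delta|\le2\int K|\lambda-t|$ and $E\Delta^2=\int K^2|\lambda-t|$. Since $K$ is bounded,
$$E|\Delta|\le Cw\{N\rho(x)\},\qquad\rho(x)\equiv\int K(z)|f(x-hz)-f(x)|\,dz.$$

To bound $\rho$ we use positivity of $f$, in the manner of Glaeser [10]. Fix $m\ge1$. Since $f(x\pm my)\ge0$,
$$m|y^T\nabla f(x)|\le f(x)+|r(x,my)|+|r(x,-my)|.$$
Therefore $\rho\le m^{-1}f+h^2u_h$, where
$$u_h(x)\equiv h^{-2}\int K(z)\{|r(x,-hz)|+|r(x,mhz)|+|r(x,-mhz)|\}\,dz.$$
As in (i), $u_h$ converges in $L_1$ to some function $u$. The function $w$ is increasing and subadditive, with $w(t)\le t$ and $w(t/m)\le m^{-1/2}w(t)$. Hence
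$$N^{-1}\int w(N\rho)\le m^{-1/2}V(N)+h^2\int u\,v(Nh^2u)+o(h^2).$$
Along subsequences where $Nh^2\to\infty$, the middle term is $o(h^2)$ by dominated convergence. Along those where $Nh^2$ is bounded, it is $O(N^{-1})=o\{V(N)\}$. Since $m$ is arbitrary,
$$J_K(h)=\int E\left|\tfrac12h^2\nabla^2f(x)+N^{-1}Y_{Nf(x)}\right|dx+o\{h^2+V(N)\}.\tag{5.3}$$

If $EY=0$ then $E|b+Y|\ge\max(|b|,\frac12E|Y|)$. Also $\int|\nabla^2f|>0$, since no density is harmonic. By Lemma 5.1, the integral in (5.3) is therefore of exact order $h^2+V(N)$.

(iii) *The two cases.* Suppose $\int f^{1/2}<\infty$. The quantity
$$\sup_b\Big|E|b+t^{-1/2}Y_t|-E\big|b+\|K\|Z\big|\Big|$$
is at most $2\|K\|$. It tends to zero as $t\to\infty$, because $t^{-1/2}Y_t$ converges in law to $\|K\|Z$ with bounded variance. By dominated convergence, the integrals in (5.3) and (2.1) differ by $o(N^{-1/2})$. This proves (2.1).

Suppose $\int f^{1/2}=\infty$. We have
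$$0\le|b|+E|Y|-E|b+Y|\le2\min(|b|,E|Y|).$$
So for any $M>0$, the integral in (5.3) differs from the right side of (2.2) by at most
$$2\|K\|N^{-1/2}\int_{|x|\le M}f^{1/2}+h^2\int_{|x|>M}|\nabla^2f|.$$
The first term is $o\{V(N)\}$, and $M$ is arbitrary. This proves (2.2).

***Proof of Theorem 2.2.*** The first step does not use regular variation. Define probability measures $\mu_N$ on the compact space $[0,\infty]$ by
$$\int\varphi\,d\mu_N=V(N)^{-1}\int\varphi(Nf)\,v(Nf)f.$$
Every sequence of values of $N$ diverging to infinity has a subsequence $N_j$ along which $\mu_N$ converges weakly. Write the limit as
$$\alpha\delta_0+v(t)\,\omega(dt)+\beta\delta_\infty,$$
where $\omega$ is a measure on $(0,\infty)$. For each $s>0$, the functions $v(st)/v(t)$ and $g_K(st)/v(t)$ extend continuously to $[0,\infty]$. Hence for all $s>0$ and $K\in\mathscr K$,
$$V(sN_j)/V(N_j)\to\alpha+\int v(st)\,\omega(dt)+\beta s^{-1/2},\tag{5.4}$$
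$$V_K(sN_j)/V(N_j)\to2\alpha+\int g_K(st)\,\omega(dt)+\beta\{2/(\pi s)\}^{1/2}\|K\|.\tag{5.5}$$

Now suppose the limit in (5.4) is $s^{-\gamma}$. Taking right derivatives at $s=1/u$ gives
$$\beta+\int_{[u,\infty)}t^{-1/2}\omega(dt)=2\gamma u^{\gamma-1/2},\qquad u>0.$$
So $\alpha=1$ if $\gamma=0$, and $\beta=1$ if $\gamma=\frac12$. In the remaining cases $\alpha=\beta=0$ and $\omega(dt)=\gamma(1-2\gamma)t^{\gamma-1}dt$. (In those cases the choice $\varphi(t)=t^{-1/2}I(t>1)$ shows that the measure of $\{f>1/N\}$ is asymptotic to a positive multiple of $NV(N)$, as used in Example 3.1.)

For $0<\gamma<\frac12$ put $Q_\gamma(K)\equiv\int_0^\infty\psi_K^{1-\gamma}\theta^{-2}d\theta$, so that $\kappa_\gamma^\gamma=\gamma Q_\gamma$. Use (5.2), together with
$$\Gamma(1-\gamma)\,t^{\gamma-1}=\int_0^\infty e^{-qt}q^{-\gamma}dq,\qquad1/\psi_K^{-1}(q)=\int_{\psi_K(\theta)>q}\theta^{-2}d\theta.$$
By Tonelli's theorem,
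$$\int_0^\infty g_K(t)\,t^{\gamma-1}dt=2Q_\gamma(K)/\Gamma(2-\gamma).\tag{5.6}$$
Result (2.3) follows from (5.5) with $s=1$.

To prove (2.4), let $h_n$ minimize $J_L$. A minimizer exists because $J_L$ is continuous and tends to 2 as $h\to0$ or $\infty$. Then $J_L(h_n)\to0$. For a kernel which is a density, $L_1$ consistency at one $f$ implies $h\to0$ and $nh^d\to\infty$ [7, Chap. 3, Theorem 1], so $h_n$ is consistent. Put $\tau\equiv\{\kappa_\gamma(K)/\kappa_\gamma(L)\}^{\gamma/(2+d\gamma)}$. Either (2.1), or (2.2) with (2.3), gives $J_K(\tau h_n)\sim\tau^2J_L(h_n)$. This is the upper bound in (2.4). The lower bound follows on interchanging $K$ and $L$.

Two further lemmas are needed. The first extends the familiar argument for the parabolic kernel, which goes back to Hodges and Lehmann [13].

**LEMMA 5.2.** *Let $G$ be an increasing homeomorphism of $[0,\infty)$, and put $H(k)\equiv\int_0^kG$. There exist $a,R>0$ such that*
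$$K_G(z)\equiv G^{-1}\{a(1-|z|^2/R^2)_+\}$$
*lies in $\mathscr K$. For all $K\in\mathscr P$,*
$$\int G(K_G)(K-K_G)\ge0,\tag{5.7}$$
*and $K_G$ is the unique minimizer of $\int H(K)$ over $\mathscr P$.*

*Proof of Lemma 5.2.* For each $a$, choose $R$ so that $\int K_G=1$. Then $\int|z|^2K_G$ is continuous in $a$. It tends to zero as $a\to\infty$, since $R\to0$. It diverges as $a\to0$, since $\sup K_G\to0$. So it equals $d$ for some $a$, and then $K_G\in\mathscr K$ by spherical symmetry.

We have $G(K_G)\ge a(1-|z|^2/R^2)$, with equality where $K_G>0$. Hence
$$\int G(K_G)K\ge a(1-d/R^2)=\int G(K_G)K_G,$$
which is (5.7). The last assertion follows from strict convexity of $H$.

Taking $G(k)=k$ shows that $K_{1/2}$ uniquely minimizes $\|K\|$ over $\mathscr P$. Taking $G(k)=k^\gamma$ shows that $B_\gamma$ minimizes $M_\gamma$, where
$$M_s(K)\equiv\left(\int K^{1+s}\right)^{1/s}.$$
This is a known fact about Rényi entropy [5].

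**LEMMA 5.3.** *Fix $p>1$. For small $\gamma$ there are numbers $c_\gamma$ and $c'_\gamma$, not depending on $d$ and both tending to $e^{c_E-1}$ as $\gamma\to0$, such that*
$$c_\gamma M_\gamma(K)\le\kappa_\gamma(K)\le c'_\gamma M_{p\gamma}(K)\qquad\text{for all }K\in\mathscr K.$$

*Proof of Lemma 5.3.* Let $\zeta$, $U$ and $W$ be independent, where $\zeta$ has density $K$, $U$ is uniform on $(0,1)$, and $W$ is standard exponential. Put $T\equiv UK(\zeta)/W$. Then
$$P(T>y)=1-Ee^{-UK(\zeta)/y}=\eta_K(1/y),$$
and for $0<s<1$,
$$(ET^s)^{1/s}=\{\Gamma(1-s)/(1+s)\}^{1/s}M_s(K).$$
The factor multiplying $M_s(K)$ tends to $e^{c_E-1}$ as $s\to0$.

Let $y(u)$ be the upper $u$-quantile of $T$. Substituting $\theta=1/y$, and then using Tonelli's theorem,
$$\kappa_\gamma(K)^\gamma=\int_0^\infty P(T>y)^{1-\gamma}\gamma y^{\gamma-1}dy=(1-\gamma)\int_0^1y(u)^\gamma u^{-\gamma}du.$$
The middle expression is at least $ET^\gamma$. By Hölder's inequality with $p'=p/(p-1)$, the last is at most $(1-\gamma)(1-p'\gamma)^{-1/p'}(ET^{p\gamma})^{1/p}$. Finally, $\{(1-\gamma)(1-p'\gamma)^{-1/p'}\}^{1/\gamma}\to1$ as $\gamma\to0$.

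***Proof of Theorem 3.1.*** The case $\gamma=\frac12$ has been dealt with, so let $\gamma<\frac12$.

(i) *Compactness.* Suppose $L_j\in\mathscr P$ are spherically symmetric and nonincreasing in $|z|$, and that
$$\lim_{\theta\to0}\limsup_{j\to\infty}\eta_{L_j}(\theta)=0.\tag{5.8}$$
Since $L_j(z)\le C|z|^{-d}$, Helly's theorem gives a subsequence converging almost everywhere. The sequence is tight, and it is uniformly integrable by (5.1) and (5.8). So the subsequence converges in $L_1$, to some $L\in\mathscr P$. Along it $\psi_{L_j}\to\psi_L$, because $|\psi_K(\theta)-\psi_L(\theta)|\le\theta\int|K-L|$.

(ii) *Existence.* Take a minimizing sequence for $Q_\gamma$ over $\mathscr P$. Symmetric decreasing rearrangement preserves $\psi_K$ and does not increase $\int|z|^2K$, so we may assume the sequence has been rearranged. Monotonicity of $\eta_K$ gives $\gamma Q_\gamma(K)\ge\eta_K(\theta)^{1-\gamma}\theta^{-\gamma}$, whence (5.8). By (i) and Fatou's lemma, a minimizer exists in $\mathscr P$.

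(iii) *Form of the minimizer.* Let $K^*$ be any minimizer in $\mathscr P$. Put $\psi\equiv\psi_{K^*}$, and define $G$ from $\psi$ as in (3.1). By (5.1),
$$\psi(1)\min(\theta,\theta^2)\le\psi(\theta)\le\theta.$$
The lower bound makes $G$ finite and the upper bound makes it unbounded, so $G$ is an increasing homeomorphism of $[0,\infty)$. Its primitive $H$ satisfies $\int H(K)=\int_0^\infty\psi^{-\gamma}\psi_K\,\theta^{-2}d\theta$. By concavity of $x^{1-\gamma}$, for $K\in\mathscr P$,
$$0\le Q_\gamma(K)-Q_\gamma(K^*)\le(1-\gamma)\left\{\int H(K)-\int H(K^*)\right\}.$$
Lemma 5.2 now gives $K^*=K_G$. This proves (3.1), and shows that $Q_\gamma$ has the same minimizers over $\mathscr K$ as over $\mathscr P$. As $k\downarrow0$,
$$k^{-\gamma}G(k)=\int_0^\infty\{u\,\eta_{K^*}(u/k)\}^{-\gamma}(1-e^{-u})\,u^{-1}du\ \downarrow\ \Gamma(1-\gamma)/\gamma,$$
which gives the behaviour at the edge of the support.

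(iv) *Uniqueness.* Let $K$ and $L$ be minimizers, with corresponding sums $Y_t$ and $Y_t'$ over the same $\Pi_t$. Apply (5.6) to $\frac12(K+L)$. Minimality forces $E|Y_t+Y'_t|=E|Y_t|+E|Y'_t|$, and so $Y_tY'_t\ge0$ almost surely, for almost all $t$.

Both kernels vanish outside some ball. With positive probability $\Pi_t$ has exactly one point in that ball, and the point is then uniformly distributed. Hence $\{K(z)-t\}\{L(z)-t\}\ge0$ for almost all $(z,t)$, and $K=L$.

(v) *The limit $\gamma\uparrow\frac12$.* By (5.1) and minimality, for each $\theta>0$,
$$\{\theta^{-2}\psi_{K_\gamma}(\theta)\}^{1-\gamma}\theta^{1-2\gamma}\le(1-2\gamma)Q_\gamma(K_{1/2})\le(\tfrac12\|K_{1/2}\|^2)^{1-\gamma}+(1-2\gamma)/\gamma.$$
Thus $\limsup\psi_{K_\gamma}(\theta)\le\frac12\theta^2\|K_{1/2}\|^2$, and (i) applies along any sequence $\gamma\uparrow\frac12$. Every limit $L\in\mathscr P$ satisfies $\theta^{-2}\psi_L(\theta)\le\frac12\|K_{1/2}\|^2$. Letting $\theta\to0$ gives $\|L\|\le\|K_{1/2}\|$, so that $L=K_{1/2}$.

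(vi) *The limit $\gamma\downarrow0$.* For $K\in\mathscr K$, $M_s(K)$ decreases to $\exp\int K\log K$ as $s\downarrow0$. So Lemma 5.3 implies (3.2). It also implies
$$c_\gamma\exp\int K_\gamma\log K_\gamma\le\kappa_\gamma(K_\gamma)\le\kappa_\gamma(\phi).$$
Since $\int K_\gamma\log\phi=\int\phi\log\phi$, it follows that $\int K_\gamma\log(K_\gamma/\phi)\to0$. Pinsker's inequality completes the proof.

***Proof of Theorem 3.2.*** (i) *A consequence of optimality.* If $K^*$ is optimal then
$$\limsup_{N\to\infty}V_{K^*}(N)/V_K(N)\le1\qquad\text{for all }K\in\mathscr K.\tag{5.9}$$
Indeed, given $N_j\to\infty$, choose $n_1<n_2<\cdots$ so large that $h=(N_j/n_j)^{1/d}$ satisfies $h^2\le V(N_j)/j$. Use $h=n^{-1/(d+4)}$ for other $n$. By (5.3), $J_K(h)\sim V_K(N_j)$ along $n_j$, for every $K$.

(ii) *Regularly varying $V$.* If $\int f^{1/2}=\infty$, then (2.2) and (2.3) show that $K_\gamma$ is optimal when $\gamma>0$, and that all kernels are optimal when $\gamma=0$. If $\int f^{1/2}<\infty$, then $K_{1/2}$ is optimal by (2.1), because $E|b+\sigma Z|$ is nondecreasing in $\sigma\ge0$. Uniqueness for $\gamma>0$ follows from (5.9), (2.3) and Theorem 3.1.

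It remains to prove that $V$ is regularly varying whenever an optimal $K^*$ exists. Put $\psi\equiv\psi_{K^*}$.

(iii) *A family of minimum problems.* Let $(\alpha,\omega,\beta)$ be any subsequential limit as in (5.4) and (5.5), with $\alpha<1$. By (5.9), $K^*$ minimizes the right side of (5.5) for every $s>0$. Multiply by $\frac12qe^{-qs}$, integrate over $s$, and use (5.2). We find that for every $q>0$, $K^*$ minimizes
$$\int\frac{q/t}{\psi_K^{-1}(q/t)}\,\omega(dt)+\beta(q/2)^{1/2}\|K\|\tag{5.10}$$
over $\mathscr K$. By Lemma 5.1, the integrand is convex in $K$ and is $O\{v(t)\}$ for each $K$ and $q$.

Replace $K$ by $K^*+\varepsilon(K-K^*)$. By implicit differentiation, the right derivative of the integrand at $\varepsilon=0$ is
$$\chi(\theta)\int(1-e^{-\theta K^*})(K-K^*),\qquad\theta=\psi^{-1}(q/t),\quad\chi(\theta)\equiv\frac{\psi(\theta)}{\theta\psi'(\theta)}\in(0,1].$$
Convexity makes the difference quotients monotone, so we may differentiate under the integral in (5.10). Hence
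$$\int G_q(K^*)(K-K^*)\ge0\qquad\text{for all }K\in\mathscr K,\tag{5.11}$$
where
$$G_q(k)\equiv\int(1-e^{-\theta k})\chi(\theta)\,\omega_q(d\theta)+\beta(q/2)^{1/2}k/\|K^*\|$$
and $\omega_q$ is the image of $\omega$ under $t\mapsto\psi^{-1}(q/t)$. The integral defining $G_q$ converges, since $\min\{1,\psi^{-1}(q/t)\}=O\{v(t)\}$ by (5.1).

Because $\alpha<1$, $G_q$ is strictly increasing. Alter it beyond $\sup K^*$ to obtain an increasing homeomorphism $G$ of $[0,\infty)$. Add (5.11) with $K=K_G$ to (5.7) with $K=K^*$. The result is
$$\int\{G(K^*)-G(K_G)\}(K_G-K^*)\ge0,$$
and so $K^*=K_G$. Thus $K^*$ may be taken continuous, its support is a ball of some radius $R$, and for some $a_q>0$,
$$G_q\{K^*(z)\}=a_q(1-|z|^2/R^2)_+.$$

(iv) *The limits are powers.* The last equation shows that $G_q/a_q$ is determined on $[0,K^*(0)]$ by $K^*$ alone. By analyticity the same is true on $[0,\infty)$. Apply uniqueness of Laplace transforms to $G_q'/a_q$. It follows that the measure $\omega_q/a_q$ and the number $\beta q^{1/2}/a_q$ depend neither on $q$ nor on the subsequence.

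The mass which $\omega_q$ gives to $[\psi^{-1}(1/t),\infty)$ is $\omega((0,qt])$. Therefore
$$\omega((0,qt])=a_q\,\Omega(t),\qquad q,t>0,$$
for a finite nondecreasing function $\Omega$ depending only on $K^*$.

If $\Omega\equiv0$ then $\omega=0$, and we put $\gamma=\frac12$. Otherwise, $a_1\Omega(qt)=a_q\Omega(t)$ shows that $\Omega$ is positive and that $\Omega/\Omega(1)$ is multiplicative. So $\Omega(t)=\Omega(1)t^\gamma$ and $a_q=a_1q^\gamma$ for some $\gamma$. Here $\gamma>0$ since $\Omega(0+)=0$, and $\gamma<\frac12$ since $\int v\,d\omega\le1$. As $\beta q^{1/2}/a_q$ is constant in $q$, we then have $\beta=0$.

In either case (5.4) becomes
$$V(sN_j)/V(N_j)\to\alpha+(1-\alpha)s^{-\gamma}.\tag{5.12}$$
This holds trivially for limits with $\alpha=1$. So there is a single $\gamma\in(0,\frac12]$ such that every subsequential limit has the form (5.12), although $\alpha$ might still depend on the subsequence.

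(v) *Elimination of mixtures.* Put $c\equiv2^{1/\gamma}$ and $A(N)\equiv2V(cN)/V(N)-1\le1$. Along a subsequence satisfying (5.12), we have $A(N_j)\to\alpha$ and $A(cN_j)\to2\alpha/(1+\alpha)$. Consequently
$$A(cN)-2A(N)/\{1+A(N)\}\to0\qquad\text{as }N\to\infty.\tag{5.13}$$

If $A(N)\to0$ then $\alpha=0$ always, and $V$ is regularly varying with index $-\gamma$.

If not, there is $\delta\in(0,1)$ such that $A(N_0)\ge\delta$ for arbitrarily large $N_0$. The map $x\mapsto2x/(1+x)$ is increasing and takes $\delta$ to a larger value. So for a sufficiently large such $N_0$, (5.13) gives $A(c^jN_0)\ge\delta$ for all $j\ge0$. By (5.13) again, $\ell\equiv\liminf_jA(c^jN_0)$ satisfies $\ell=2\ell/(1+\ell)$, whence $\ell=1$. Thus $V(c^{j+1}N_0)/V(c^jN_0)\to1$. Since $V$ is monotone, it is regularly varying with index zero.

***Proof of Theorem 4.1.*** Put $b\equiv d/2$ and $\tilde M_s\equiv(2\pi e)^bM_s$, and fix $p\ge1$. Since $M_s(\phi)=(2\pi)^{-b}(1+s)^{-b/s}$,
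$$\tilde M_{p\gamma}(\phi)\to e^{p\nu/4}.\tag{5.14}$$

Consider the member $K$ of $\mathscr K$ proportional to $(1-|z|^2/R^2)_+^m$. With $a\equiv m+1$ we have $R^2=2(a+b)$, and a beta integral gives
$$M_s(K)=\frac{\Gamma(a+b)}{\Gamma(a)\{2\pi(a+b)\}^b}\left\{\frac{\Gamma(a+ms)\,\Gamma(a+b)}{\Gamma(a)\,\Gamma(a+b+ms)}\right\}^{1/s}.$$
Take $s=p\gamma$.

When $m=1$, the first factor is asymptotic to $b(\pi d)^{1/2}e^{-2}(2\pi e)^{-b}$ by Stirling's formula, and the second to $e^{1-c_E}/b$. Hence
$$\tilde M_{p\gamma}(K_{1/2})\sim(\pi d)^{1/2}e^{-1-c_E}.\tag{5.15}$$

When $m=1/\gamma$, we have $b/a\to\nu/2$ and $ms=p$. The first factor is asymptotic to $(1+b/a)^{a-1/2}(2\pi e)^{-b}$. Since
$$\log\{\Gamma(x+p)/\Gamma(x)\}=p\log x+p(p-1)/(2x)+O(x^{-2}),$$
the second is asymptotic to $(1+b/a)^{-m}\exp[(p-1)b/\{2(a+b)\}]$. Hence
$$\tilde M_{p\gamma}(B_\gamma)\to(1+\nu/2)^{1/2}\exp\{(p-1)\nu/(2\nu+4)\}.\tag{5.16}$$

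Apply Lemma 5.3, letting first $d\to\infty$ and then $p\downarrow1$. For each of $\phi$, $K_{1/2}$ and $B_\gamma$ we obtain $\kappa_\gamma\sim e^{c_E-1}M_\gamma$. Since $B_\gamma$ minimizes $M_\gamma$,
$$c_\gamma M_\gamma(B_\gamma)\le\kappa_\gamma(K_\gamma)\le\kappa_\gamma(B_\gamma),$$
and so $\kappa_\gamma(K_\gamma)\sim\kappa_\gamma(B_\gamma)$. The theorem follows from (5.14)–(5.16) with $p=1$.
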